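# Rigid-Invariant Slicing along Equally Weighted Axes: Stability Needs Odd Dimension and Exponentially Many Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

The RISWIE distance of Heile et al. compares two measures by projecting each onto its own axes and matching the marginals. Its rigid invariance under PCA is proved for simple spectra, and its consistency assumes that the projected measures converge. We determine when a better choice of axes can remove these hypotheses. We allow any rule that assigns a fixed finite number of equally weighted lines, repetitions permitted, to each centered measure on $\mathbb R^d$, $d\ge2$, with finite second moment. A rule whose distance is rigid-invariant and Wasserstein-continuous exists **if and only if $d$ is odd**. In odd dimension it can agree with PCA-RISWIE whenever all eigengaps exceed a prescribed positive threshold, but it must use at least $2^{(d-1)/2}$ axes. With $m$-dimensional subspaces in place of lines, such a rule exists if and only if $m(d-m)$ is even. The existence results follow from a general theorem: actions of a compact Lie group on separable metric spaces admit continuous finite-valued canonicalization down to a maximal torus. The construction is topological and gives no explicit upper bound on the number of axes.

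## 1 Introduction

Shapes recorded in unrelated coordinate systems should be compared by a distance that ignores rotations and reflections and changes little under small perturbations. The Procrustes–Wasserstein and Gromov–Wasserstein distances have both properties, but they require a hard optimization for every pair of inputs (Mémoli, 2011; Adamo et al., 2025).

RISWIE (Heile et al., 2025) avoids that optimization. Each measure chooses its own axes, and only an assignment problem between one-dimensional marginals remains. The guarantees then depend on how the axes are chosen. For PCA, Theorem 1 of that paper assumes distinct nonzero eigenvalues. Its consistency result, Theorem 6, assumes convergence of the projected empirical measures. The authors identify small eigengaps as a limitation and suggest matching higher-dimensional blocks. This leaves open whether the difficulty is specific to PCA.

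The closest earlier work concerns canonicalization and frame averaging (Puny et al., 2022; Ma et al., 2024). Dym, Lawrence and Siegel (2024) rule out continuous canonicalization of sufficiently large point clouds under $SO(d)$ and $O(d)$. They also rule out finite continuity-preserving frames for $SO(2)$. Like Pozdnyakov and Ceriotti (2023), they restore continuity with input-dependent weights, and their frames grow with the number of points. Cen et al. (2024) show that symmetric inputs force certain equivariant features to vanish. These results do not settle the question for RISWIE. Its axes need not form a basis, and they need not be equivariant or continuous. Only the unordered list of marginals matters.

Our existence proof draws on transformation groups. Equivariant self-maps of degree zero were used by Conner and Floyd (1959), Hsiang and Hsiang (1967) and Oliver (1976), and they underlie failures of the Borsuk–Ulam theorem (Bartsch, 1992). Theorem 4 below can be viewed as a pointwise counterpart, with positive multiplicities, of Oliver's (1982) cohomological transfer. Our even-dimensional obstruction uses connectedness in the spirit of Dym et al. The exponential bound was suggested by Bouc's (1992) computation of the homology of matching complexes, which the proof does not use.

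**Contributions.** For rules with finitely many equally weighted linear projections, we prove the following.

- (i) A rigid-invariant, continuous distance exists for axes exactly in odd dimension, and for $m$-dimensional blocks exactly when $m(d-m)$ is even.
- (ii) In odd dimension, PCA-RISWIE can be made rigid-invariant and continuous by repeating its axes and changing them only on measures with a small eigengap.
- (iii) Every rigid-invariant, continuous axis rule needs at least $2^{(d-1)/2}$ axes. With fewer axes, no invariant rule can be estimated uniformly over measures with bounded fourth moment.
- (iv) For a compact Lie group, continuous canonicalization with a fixed finite number of values can always reduce the symmetry to a maximal torus, and in general no further.

## 2 Preliminaries

Fix $d\ge2$. Let $\mathcal X$ be the space of centered probability measures on $\mathbb R^d$ with finite second moment, equipped with $W_2$. We write $g\mu$ for the pushforward of $\mu$ under $g\in O(d)$, and set
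$$\mathrm{PW}(\mu,\nu)=\min_{g\in O(d)}W_2(\mu,g\nu).$$

For $1\le m<d$, let $\mathrm{Gr}(m,d)$ be the space of $m$-dimensional subspaces of $\mathbb R^d$. Given $E\in\mathrm{Gr}(m,d)$, choose a matrix $A$ whose rows are an orthonormal basis of $E$. The *marginal* $\mu_E$ is $A_\#\mu$ modulo $O(m)$, and marginals are compared by $\mathrm{PW}$ on $\mathbb R^m$. The map $(\mu,E)\mapsto\mu_E$ is continuous, and $(g\mu)_{gE}=\mu_E$.

For a space $B$, the symmetric power $B^{(k)}=B^k/S_k$ consists of the multisets $[b_1]+\dots+[b_k]$. A *multisection of degree $k$* of a map $\pi:B\to B'$ is a continuous map $B'\to B^{(k)}$ that sends each point to a multiset in its fiber. Multisections compose, and their degrees multiply. The quotient by a finite group $\Gamma$ has the multisection $\Gamma b\mapsto\sum_{\gamma\in\Gamma}[\gamma b]$.

For a compact Lie group $G$, a *$G$-space* is a separable metrizable space with a continuous action, and a *$G$-map* is a continuous equivariant map. Subgroups are always closed. We write $X^H$ for the fixed set of $H$.

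## 3 Methodology

### 3.1 Problem Formulation

**Definition 1 (Rule).** A *rule with $k$ blocks of dimension $m$* is an arbitrary function $\Theta:\mathcal X\to\mathrm{Gr}(m,d)^{(k)}$. If $\Theta(\mu)=\sum_j[E_j]$, the *profile* of $\mu$ is the multiset $\sum_j[\mu_{E_j}]$. If also $\Theta(\nu)=\sum_j[E'_j]$, put
$$D_\Theta^2(\mu,\nu)=\min_{\pi\in S_k}\frac1k\sum_{j=1}^k\mathrm{PW}^2\big(\mu_{E_j},\nu_{E'_{\pi(j)}}\big).$$
A rule with $m=1$ is an *axis rule*.

Since $O(1)=\{\pm1\}$, an axis rule gives exactly RISWIE with unit linear embeddings. Choosing the $d$ principal axes gives $D_{\rm PCA}$. The case $m>1$ is a version, with fixed block dimension, of the extension suggested by Heile et al.

The distance $D_\Theta$ is the Wasserstein distance between the uniform measures on the two profiles. Repeating every block equally often therefore does not change it.

**Definition 2 (Stability).** A rule is *invariant* if $D_\Theta(\mu,g\mu)=0$ for all $\mu\in\mathcal X$ and $g\in O(d)$. It is *stable* if $\mathrm{PW}(\mu_i,\mu)\to0$ implies $D_\Theta(\mu_i,\mu)\to0$.

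Equivalently, a rule is stable when its profile is invariant and $W_2$-continuous. We impose no regularity or computability condition on $\Theta$ itself.

### 3.2 Theoretical Properties

The first result decides existence. All proofs are in the appendix.

**Theorem 1 (Parity).** *Let $1\le m<d$. A stable rule with finitely many blocks of dimension $m$ exists on $\mathbb R^d$ if and only if $m(d-m)$ is even. In particular, a stable axis rule exists if and only if $d$ is odd.*

Thus no number of axes suffices for planar data, whereas two-dimensional blocks suffice in every dimension $d\ge3$. In odd dimension the PCA distance can also be retained away from degenerate spectra.

**Theorem 2 (Repairing PCA).** *For each odd $d\ge3$ there is an integer $k(d)$ with the following property. For every $\gamma>0$ there is a stable rule with $k(d)$ axes such that $D_\Theta(\mu,\nu)=D_{\rm PCA}(\mu,\nu)$ whenever, in both covariance matrices, all gaps between consecutive eigenvalues are at least $\gamma$.*

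The number $k(d)$ depends neither on $\gamma$ nor on the number of atoms of the measures. It must, however, grow exponentially with $d$.

**Theorem 3 (Cost of Stability).** *Let $d\ge3$ be odd and let $\Theta$ be a stable rule with $k$ axes. Then:*

*(i) $k\ge2^{(d-1)/2}$;*

*(ii) the axes of some measure are not pairwise orthogonal;*

*(iii) the Gaussians $\mathcal N(0,\mathrm{diag}(a,\dots,a,1))$, $a>0$, are all at $D_\Theta$-distance zero from one another.*

By (iii) and continuity, no stable axis rule satisfies the Gaussian closed form of Heile et al. (their Theorem 3) for all Gaussians with simple spectrum. In particular, Theorem 2 cannot be strengthened to agreement on all simple spectra.

The positive results come from a statement about arbitrary actions. A multisection of $X/H\to X/G$ continuously assigns to each $G$-orbit a list of representatives, each specified up to $H$. Ordinary canonicalization is the case $H=\{1\}$, $k=1$.

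**Theorem 4 (Canonicalization down to a Torus).** *Let $G$ be a compact Lie group and $H$ a closed subgroup. The following are equivalent.*

*(a) $H$ contains a maximal torus of $G$.*

*(b) There is $k\ge1$ such that $X/H\to X/G$ has a multisection of degree $k$ for every separable metrizable $G$-space $X$.*

A maximal torus of $O(d)$ preserves an $m$-dimensional subspace exactly when $m(d-m)$ is even. This is the source of the parity condition.

### 3.3 Statistical Properties

Let $\mathcal C=\{\mu\in\mathcal X:\int\|x\|^4\,d\mu\le1\}$. Let $\hat\mu_n$ be the centered empirical measure of $n$ independent samples from $\mu$.

**Theorem 5 (Uniform Estimation).**

*(i) If $\Theta$ is stable, then $D_\Theta(\hat\mu_n,\hat\nu_n)\to D_\Theta(\mu,\nu)$ almost surely for all $\mu,\nu\in\mathcal X$. The expected absolute error tends to zero uniformly over $\mu,\nu\in\mathcal C$.*

*(ii) Let $\Theta$ be invariant. Suppose that $m(d-m)$ is odd, or that $m=1$ and $k<2^{(d-1)/2}$, or that $m=1$ and the axes are always pairwise orthogonal. Then there is $c_\Theta>0$ such that, for every $n$, every estimator $\hat D$ based on $n$ samples from each measure satisfies*
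$$\sup_{\mu,\nu\in\mathcal C}\mathbb E\,|\hat D-D_\Theta(\mu,\nu)|\ge c_\Theta .$$

Heile et al. observe parametric convergence for fixed Gaussian pairs. Part (ii) shows that, for an invariant rule with orthogonal axes, no rate holds uniformly over $\mathcal C$.

## 4 Discussion

Within the class of equally weighted linear projections, no choice of axes makes RISWIE stable in even dimension. In odd dimension stability is attainable, at the cost of exponentially many axes and of identifying some noncongruent Gaussians.

The results have two limitations. First, the lower bounds do not cover nonlinear embeddings, such as diffusion maps, or input-dependent weights. Second, the existence proofs supply no explicit value of $k(d)$, no modulus of continuity and no efficient algorithm. We do not know whether $2^{O(d)}$ axes suffice in odd dimension, or whether polynomially many two-dimensional blocks suffice.

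## A Appendix: Theorems and Proofs

### A.1 Symmetric Inputs

Stability constrains only the marginals. To constrain the subspaces, we add a small perturbation that makes each subspace recoverable from its marginal.

Let $Q$ be a compact metric space. Let $(z_q)_{q\in Q}$ be a continuous family of centered probability measures on a fixed finite subset of $\mathbb R^d$, each with support spanning $\mathbb R^d$. Put $J=d+2$ and
$$Y=\Big\{y\in(\mathbb R^d)^J:\ \sum_jy_j=0,\ \sum_jy_jy_j^\top=I\Big\}.$$
This is the manifold of orthonormal $d$-frames in $\mathbb R^{d+1}$, so it is compact and connected. Fix $s>0$. For $\varepsilon\in[0,1]$, define the *test family*
$$\mu_{\varepsilon,q,y}=(1-\varepsilon)\,z_q*\mathcal N(0,s^2I)+\frac\varepsilon J\sum_{j=1}^J\mathcal N\Big(sy_j,\frac{js^2}{J+1}I\Big).$$
It is continuous in $(\varepsilon,q,y)$, both in $W_2$ and in total variation.

**Lemma 1.** *Let $\Theta$ be invariant, and suppose that the profile of $\mu_{\varepsilon,q,y}$ is continuous in $(\varepsilon,q,y)$. Write $\Theta_\varepsilon(q,y)=\Theta(\mu_{\varepsilon,q,y})$.*

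*(a) For $\varepsilon>0$, the map $\Theta_\varepsilon$ is continuous.*

*(b) Suppose $0<\varepsilon_i\to0$, $q_i\to q$ and $\Theta_{\varepsilon_i}(q_i,y)\to\alpha$. Then the marginals of $z_q*\mathcal N(0,s^2I)$ along $\alpha$ form its profile. Moreover, $g\alpha=\alpha$ for every $g\in O(d)$ that preserves all the $z_{q_i}$.*

*Proof.* (a) Let $\mu=\mu_{\varepsilon,q,y}$. Its projection on a unit vector $\theta$ has characteristic function
$$(1-\varepsilon)\hat z_q(t\theta)e^{-s^2t^2/2}+\frac\varepsilon J\sum_j e^{\mathrm its\langle\theta,y_j\rangle}\,e^{-js^2t^2/(2J+2)}.$$
Suppose $\theta\neq\theta'$ give the same function. Since the $y_j$ span, there is a least $j$ with $\langle\theta,y_j\rangle\ne\langle\theta',y_j\rangle$. Dividing the difference of the two expressions by the $j$th Gaussian factor gives
$$e^{\mathrm its\langle\theta,y_j\rangle}-e^{\mathrm its\langle\theta',y_j\rangle}\to0\qquad(t\to\infty),$$
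which is false. Applying this row by row, $A_\#\mu=A'_\#\mu$ implies $A=A'$ for matrices with orthonormal rows. Hence $E\mapsto\mu_E$ is injective.

So $\Theta_\varepsilon(q,y)$ is the only multiset of subspaces that produces the profile of $\mu$. Continuity of the profile shows that $\Theta_\varepsilon$ has closed graph. Its target is compact, so it is continuous. Uniqueness and invariance also give
$$\Theta_\varepsilon(q,gy)=g\,\Theta_\varepsilon(q,y)\qquad\text{whenever }gz_q=z_q.\tag{1}$$

(b) Let $F$ be the set of multisets of subspaces that produce the profile of $z_q*\mathcal N(0,s^2I)$. The pushforward of this measure under $A$ determines $A_\#z_q$ by deconvolution. Since $z_q$ has finite spanning support, this leaves finitely many possibilities for $A$. Thus $F$ is finite.

For any sequence $y^{(i)}\in Y$, continuity of the profile puts every limit point of $\Theta_{\varepsilon_i}(q_i,y^{(i)})$ in $F$. In particular $\alpha\in F$. By compactness, the sets $B_i=\Theta_{\varepsilon_i}(q_i,Y)$ eventually lie in any given neighborhood of $F$. They are connected by (a) and contain points tending to $\alpha$, so they shrink to $\alpha$. By (1), $gB_i=B_i$. Therefore $g\alpha=\alpha$. ∎

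We will use the following observation several times. If $g$ has prime order $p>k$ and preserves a multiset of size $k$, then it fixes every member.

**Proof of necessity in Theorem 1.** Suppose $m(d-m)$ is odd, so $d$ is even and $m$ is odd. Let $\Theta$ be stable with $k$ blocks, and choose an odd prime $p>k$. Let $g$ be multiplication by $e^{2\pi\mathrm i/p}$ on $\mathbb R^d=\mathbb C^{d/2}$.

Take $Q$ to be a point and $z$ uniform on the vectors $\pm g^je_l$, where $e_1,\dots,e_d$ is the standard basis. Lemma 1(b), applied to a convergent subsequence, gives a $g$-invariant multiset of $k$ subspaces. Each member is then $g$-invariant. It is therefore a complex subspace and has even real dimension, a contradiction. ∎

### A.2 The Exponential Lower Bound

Let $d=2r+1$ with $r\ge1$. The idea is to consider measures invariant under all coordinate sign changes. An additional rotational symmetry in a coordinate plane forces every axis to be orthogonal to that plane. Interpolating between these constraints requires an axis with at least $r+1$ nonzero coordinates, and such an axis has at least $2^r$ images under sign changes.

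A *matching* $M$ is a possibly empty set of disjoint pairs in $\{1,\dots,d\}$. Its set $U(M)$ of unmatched indices is nonempty. Let $Q$ be the $r$-dimensional simplicial complex whose simplices are the chains of matchings under inclusion.

Let $\Delta$ be the simplex with vertices $1,\dots,d$. For a chain $\sigma$ with least element $M$, let $\Delta_\sigma$ be the face spanned by $U(M)$, and let $L_\sigma$ be the $(r-1)$-skeleton of $\Delta_\sigma$. If $\tau$ is a face of $\sigma$, then $\Delta_\tau\subseteq\Delta_\sigma$.

**Lemma 2.** *For no $k\ge1$ is there a continuous map $\alpha:Q\to\Delta^{(k)}$ that sends every closed simplex $\sigma$ into $L_\sigma^{(k)}$.*

*Proof.* Suppose $\alpha$ exists. All chain groups below have rational coefficients.

*Step 1: two chain maps.* Let $L$ be the $(r-1)$-skeleton of $\Delta$, regarded as a simplicial set. The space $L^{(k)}$ is the realization of the simplicial set whose $j$-simplices are unordered $k$-tuples of possibly degenerate $j$-simplices of $L$. Averaging a tuple commutes with faces and degeneracies. It therefore defines a map of cellular chain complexes $C_*(L^{(k)})\to C_*(L)$, which sends $C_*(L_\sigma^{(k)})$ into $C_*(L_\sigma)$.

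Apply cellular approximation to $\alpha$ simplex by simplex, within the subcomplexes $L_\sigma^{(k)}$, and then average. This gives an augmentation-preserving chain map $\phi:C_*(Q)\to C_*(\Delta)$ with $\phi\sigma$ supported in $L_\sigma$. In particular, $\phi$ vanishes in degree $r$.

The vertex map $M\mapsto\min U(M)$ induces a second such chain map $\psi$, with $\psi\sigma$ supported in $\Delta_\sigma$. The faces $\Delta_\sigma$ are acyclic. The acyclic carrier theorem (Munkres, 1984, §13) therefore gives
$$\psi-\phi=\partial h+h\partial,\qquad h\tau\text{ supported in }\Delta_\tau.\tag{2}$$

*Step 2: a homotopy invariant.* Identify $C_j(\Delta)$ with $\Lambda^{j+1}\mathbb Q^d$. For a set $P$ of indices, let $\mathbf 1_P$ be the linear form that sums the coordinates in $P$. Let $\mathbf 1$ sum all coordinates. The boundary operator is contraction with $\mathbf 1$.

An $r$-simplex $\sigma$ of $Q$ is a chain $\varnothing=M_0\subset\dots\subset M_r$, where $M_j$ is obtained from $M_{j-1}$ by adding a pair $P_j$. Define
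$$\omega_\sigma=\mathbf 1_{P_1}\wedge\dots\wedge\mathbf 1_{P_r}\wedge\mathbf 1 .$$
This is a linear form on $C_r(\Delta)$, and it vanishes on boundaries. We claim that
$$\sum_\sigma\omega_\sigma(h\partial\sigma)=0,\tag{3}$$
where the sum runs over all $r$-simplices. An $(r-1)$-simplex $\tau$ contains a matching of every size except one, say $i$. Its contribution to (3) is $(-1)^i\sum_{\sigma\supset\tau}\omega_\sigma(h\tau)$. There are three cases.

- If $i=0$, there is one $\sigma\supset\tau$. The chain $h\tau$ avoids the vertices in $P_1$, so $\omega_\sigma(h\tau)=0$.
- If $0<i<r$, there are two. They differ by exchanging $P_i$ and $P_{i+1}$, so their forms cancel.
- If $i=r$, there are three, one for each pair in $U(M_{r-1})$. The three forms $\mathbf 1_{P_r}$ sum to $2(\mathbf 1-\sum_{j<r}\mathbf 1_{P_j})$. Hence the three forms $\omega_\sigma$ sum to zero.

This proves (3). Together with (2) and the vanishing of $\phi$ in degree $r$, it gives $\sum_\sigma\omega_\sigma(\psi\sigma)=0$.

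*Step 3: evaluation.* We have $\psi\sigma=[v_0,\dots,v_r]$ with $v_j=\min U(M_j)$. This is zero unless $v_{j-1}\in P_j$ for every $j$. In that case $\omega_\sigma(\psi\sigma)$ is the determinant of a triangular matrix with unit diagonal, so it equals $1$. The case occurs for $P_j=\{2j-1,2j\}$. The sum is therefore positive, a contradiction. ∎

**Proof of Theorem 3.** Fix an odd prime $p>k$.

(i) Suppose $k<2^r$. For a matching $M$, let $H_M$ be generated by all coordinate sign changes and by the rotations through $2\pi/p$ in the individual coordinate planes of $M$. This group is finite, and $M\subseteq M'$ implies $H_M\subseteq H_{M'}$.

Consider an $H_M$-invariant multiset of $k$ lines. Each generating rotation fixes each line, so every line is supported on the coordinates in $U(M)$. A line with $t$ nonzero coordinates has $2^{t-1}$ images under sign changes. Hence every line has at most $r$ nonzero coordinates.

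Let $z_M$ be uniform on $H_M\{e_1,\dots,e_d\}$, and extend $M\mapsto z_M$ affinely over the simplices of $Q$. On a closed simplex with least element $M$, every $z_q$ is $H_M$-invariant.

Define a continuous map $\xi:\mathrm{Gr}(1,d)\to\Delta$ by
$$\xi(\mathbb R\theta)_l=\frac{(\theta_l^2-\frac1{2d})_+}{\sum_j(\theta_j^2-\frac1{2d})_+},\qquad\|\theta\|=1.$$
Fix $y\in Y$, and let $\alpha_\varepsilon(q)$ be the result of applying $\xi$ to each member of $\Theta_\varepsilon(q,y)$. By Lemma 1(a), $\alpha_\varepsilon:Q\to\Delta^{(k)}$ is continuous.

By Lemma 2, there are a simplex $\sigma$, numbers $\varepsilon_i\to0$ and points $q_i\in\sigma$ with $\alpha_{\varepsilon_i}(q_i)\notin L_\sigma^{(k)}$. Pass to a subsequence along which $q_i$ and $\Theta_{\varepsilon_i}(q_i,y)$ converge. By Lemma 1(b), the limiting multiset is $H_M$-invariant, where $M$ is the least element of $\sigma$. Each limiting line thus has at most $r$ nonzero coordinates, all in $U(M)$. Since $\xi$ discards small coordinates, $\alpha_{\varepsilon_i}(q_i)\in L_\sigma^{(k)}$ for large $i$. This is a contradiction.

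(ii) Let $g$ rotate the coordinate planes $(1,2),\dots,(2r-1,2r)$ simultaneously through $2\pi/p$. The only $g$-invariant multiset of $k$ lines is $k[\mathbb Re_d]$. Apply Lemma 1 to a single centered, $g$-invariant measure $z$ with finite spanning support. It gives $\Theta_\varepsilon\to k[\mathbb Re_d]$. By (i), $k\ge2$, so the axes are not orthogonal for small $\varepsilon$.

(iii) The same application shows that the profile of $z*\mathcal N(0,s^2I)$ consists of $k$ copies of its marginal on $\mathbb Re_d$. Each Gaussian in the statement is a $W_2$-limit of such measures: approximate it by a centered finitely supported measure, average over the powers of $g$, and take $s$ small. By stability, its profile is $k[\mathcal N(0,1)]$ for every $a$. ∎

### A.3 Canonicalization down to a Torus

We use the following published results. Here $G$ is a compact Lie group and $\chi$ is the Euler characteristic. A space is *rationally acyclic* if it has the rational homology of a point.

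- **(F1)** Every smooth $G$-manifold is a $G$-CW complex, with cells $G/H\times B^j$ (Illman, 1983). Compact subsets lie in finite subcomplexes.
- **(F2)** Every subgroup of $G$ is the stabilizer of a vector in a finite-dimensional orthogonal representation. Every orbit $G/H$ in a $G$-space has an invariant neighborhood with a $G$-map to $G/H$. A $G$-map from an orbit to a representation extends to the whole space. A smooth torus action on a compact manifold has finitely many stabilizers (Bredon, 1972).
- **(F3)** Let $G$ be connected and let $N$ be the normalizer of a maximal torus. Then $G/N$ is rationally acyclic, and so is its fixed set under any torus in $G$ (Borel, 1953; Bredon, 1972, Ch. III).
- **(F4)** For a connected finite complex $W$, the infinite symmetric product is connected and satisfies $\pi_j(SP^\infty W)=H_j(W;\mathbb Z)$ for $j\ge1$ (Dold and Thom, 1958).
- **(F5)** Let $G$ be connected, semisimple and nontrivial. There are finitely many proper subgroups $K_i$ and integers $a_i$ with $\sum_ia_i\chi((G/K_i)^H)=1$ for every proper subgroup $H$ (tom Dieck, 1979, §5.11).

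Statement (F5) is a case of the description of idempotents in the Burnside ring. A semisimple connected group is perfect and is not a limit of proper subgroups, so it defines an idempotent. The sum $\sum_ia_i[G/K_i]$ is the complementary idempotent.

The first lemma is what makes the degree in Theorem 4 independent of $X$.

**Lemma 3.** *Let $G$ be connected, semisimple and nontrivial. There is a finite-dimensional orthogonal representation $V$ with $V^G=0$ such that every $G$-space without fixed points has a $G$-map to the unit sphere $S$ of $V$.*

*Proof. Step 1: a submanifold.* Take $K_i,a_i$ from (F5). Choose a unit vector $u_i$ with stabilizer $K_i$ in a representation $R_i$ with $R_i^G=0$. Choose a closed surface $\Sigma_i$, possibly disconnected or nonorientable, with $\chi(\Sigma_i)=a_i$. Embed it in an open hemisphere of the unit sphere of $\mathbb R^6$.

Let $V=\bigoplus_iR_i\otimes\mathbb R^6$, with trivial action on $\mathbb R^6$. The maps $(gK_i,y)\mapsto gu_i\otimes y$ embed $\bigsqcup_iG/K_i\times\Sigma_i$ as a closed invariant submanifold $\Sigma\subset S$. For every proper $H$ we have $\chi(\Sigma^H)=1$. In particular, $S^H$ is a nonempty sphere.

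*Step 2: a self-map of degree zero.* Take an invariant tubular neighborhood of $\Sigma$ of small radius $\eta$. Write its points as $x=b\cos t+v\sin t$, where $b\in\Sigma$, $v$ is a unit normal at $b$, and $0\le t\le\eta$. Choose a continuous $\varphi:[0,\eta]\to[\eta-\pi,0]$ that vanishes near $0$ and has $\varphi(\eta)=\eta-\pi$. Define
$$f(x)=b\cos\varphi(t)+v\sin\varphi(t)$$
inside the tube, and $f(x)=-x$ outside it.

This is a $G$-map $S\to S$. Its fixed-point set is $\Sigma$, because $0<t-\varphi(t)\le\pi$ for $t>0$. Near $\Sigma$ it is a retraction onto $\Sigma$.

Let $H$ be proper. The restriction $f^H:S^H\to S^H$ is a retraction onto $\Sigma^H$ near its fixed-point set, so its fixed-point index is $\chi(\Sigma^H)=1$. The Lefschetz–Hopf theorem (Dold, 1972, Ch. VII) gives $1\pm\deg f^H=1$, with the degree taken in reduced homology. Hence $f^H$ has degree zero and is null-homotopic.

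*Step 3: finite sums.* For each $j\ge1$ we construct a $G$-map $\lambda_j:V^j\setminus\{0\}\to S$. By normalization, it suffices to define it on the unit sphere of $V^j$. This sphere is a finite $G$-CW complex with proper stabilizers.

Suppose $\lambda$ is defined on a subcomplex, and let $G/H\times B^l$ be the next cell. Since $S^H$ is nonempty and $f^H$ is null-homotopic, $f\circ\lambda$ extends over this cell. Replace $\lambda$ by the extension and continue. The process ends after finitely many steps.

*Step 4: arbitrary spaces.* Let $X^G=\varnothing$. Each orbit in $X$ has a $G$-map to $S$, which extends by (F2) to a $G$-map from $X$ to the unit ball of $V$. Since $X$ is Lindelöf, countably many such maps $F_1,F_2,\dots$ have no common zero. Define the continuous invariant function
$$t(x)=-\log_2\sum_{j\ge1}2^{-j}\|F_j(x)\|\in[0,\infty).$$
On $\{t<i+2\}$, one of $F_1,\dots,F_{i+2}$ is nonzero. So $s_i=\lambda_{i+2}(F_1,\dots,F_{i+2})$ is defined there. With sums over $i\ge0$, put
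$$u=\sum_{i\text{ even}}(1-|t-i|)_+\,s_i,\qquad w=\sum_{i\text{ odd}}(1-|t-i|)_+\,s_i .$$
These are $G$-maps $X\to V$. Each sum has at most one nonzero term at any point, so $\|u\|+\|w\|=1$. The required map is $\lambda_2(u,w)$. ∎

**Lemma 4.** *Let $W$ be a rationally acyclic finite simplicial complex. For some $a\ge1$, the map $W\to W^{(a)}$, $w\mapsto a[w]$, is null-homotopic.*

*Proof.* Write $\iota(w)=[w]$, and write $*$ for the constant map at a base vertex. By (F4), the homotopy groups $\pi_j$ of the monoid $SP^\infty W$ are finite. If a map $W\to SP^\infty W$ is zero on the $(j-1)$-skeleton, then its multiple by $|\pi_j|$ is homotopic to a map that is zero on the $j$-skeleton. By induction, some multiple $a_0\iota$ is null-homotopic in $SP^\infty W$.

The homotopy has compact image, so $a_0\iota+b*\simeq(a_0+b)*$ in a finite symmetric power. Increase $b$ to a positive multiple of $a_0$. Repeated use of this homotopy gives
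$$b\iota+b*\simeq2b*.\tag{4}$$

It remains to remove the added base points. Let $W$ have $c$ simplices. By homotopy extension, there is for each simplex a map $f_i\simeq\mathrm{id}_W$ that sends it to the base vertex. The multiset $\sum_i[f_i(w)]$ always contains that vertex. Hence $c\iota\simeq *+\beta$ for a continuous $\beta:W\to W^{(c-1)}$. Combining this with (4),
$$(bc+b)\iota\ \simeq\ b\beta+b*+\,b\iota\ \simeq\ b\beta+2b*\ \simeq\ bc\,\iota+b*\ \simeq\ (bc+b)*.$$
The last step uses (4) $c$ times. ∎

**Lemma 5.** *Let $G$ be connected and let $N$ be the normalizer of a maximal torus. Let $Z$ be a finite $G$-CW complex each of whose stabilizers lies in a torus. For some $k\ge1$ there is a $G$-map $Z\to(G/N)^{(k)}$.*

*Proof.* Suppose that a $G$-map $\beta$ to $(G/N)^{(k)}$ is defined on a subcomplex, initially empty with $k=1$. Let $G/H\times B^j$ be the next cell. The identity component $H_0$ is a torus. By (F3), $W=(G/N)^{H_0}$ is a rationally acyclic closed manifold, and the finite group $H/H_0$ acts on it.

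On $\{H\}\times\partial B^j$, the map $\beta$ gives a family $\alpha$ of $H$-invariant multisets. A connected group that preserves a finite set fixes it pointwise, so $\alpha$ takes values in $W^{(k)}$. By Lemma 4, some multiple $a\alpha$ extends to a map $\bar\alpha:B^j\to W^{(ak)}$. The sum $\sum_{h\in H/H_0}h\bar\alpha$ has $H$-invariant values and extends $a|H/H_0|\,\alpha$. Thus a multiple of $\beta$ extends equivariantly over the cell. Repeat for the remaining cells. ∎

**Proof of Theorem 4, (a) ⇒ (b).** A multisection for a maximal torus $T\subseteq H$ projects to one for $H$, so assume $H=T$. We use induction on $\dim G$.

*Reductions.* The map $X/G_0\to X/G$ is a quotient by a finite group, so we may assume that $G$ is connected. The trivial group needs no argument. If the identity component $C$ of the center is nontrivial, then $C\subseteq T$, and the induction hypothesis applies to $G/C$ acting on $X/C$. We may therefore assume that $G$ is connected, semisimple and nontrivial.

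Over a fixed point $x$, the fiber of $X/T\to X/G$ is a single point. In an invariant metric, all points of an orbit $Gx'$ are at the same distance from $x$. Hence any multisection over $X\setminus X^G$ extends continuously over $X^G$. So assume $X^G=\varnothing$.

By Lemma 3 there is a $G$-map $X\to S$. By (F2) and compactness, $S$ is covered by invariant open sets $U_1,\dots,U_\ell$ with $G$-maps $U_i\to G/H_i$, where each $H_i$ is proper. Since $G$ is connected, $\dim H_i<\dim G$. Choose:

- an invariant partition of unity $\rho_i$ with closed supports in $U_i$;
- a maximal torus $T_i$ of each $H_i$;
- a vector $v_i$ with stabilizer $T_i$ in a representation $V_i$ of $G$.

None of these choices depends on $X$.

*Step 1: using one chart.* Let $X'$ be any $G$-space with a $G$-map to $S$, and pull $U_i$ and $\rho_i$ back to $X'$. We claim that
$$(X'\times V_i)/G\to X'/G$$
has a multisection whose members $[x,w]$ all satisfy $w\in\rho_i(x)Gv_i$. Its degree $k_i$ will depend only on $H_i$.

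Let $F\subseteq X'$ be the fiber over the identity coset of $G/H_i$. The part of $X'$ over $U_i$ is $G\times_{H_i}F$, and its orbit space is $F/H_i$. By induction, $F/T_i\to F/H_i$ has a multisection of degree $k_i$. Compose it with
$$F/T_i\to(X'\times V_i)/G,\qquad[x]\mapsto[x,\rho_i(x)v_i].$$
This map is well defined because $T_i$ fixes $v_i$. Where $\rho_i(x)=0$, the result is $k_i$ copies of $[x,0]$. That formula extends it continuously to all of $X'/G$, which proves the claim.

*Step 2: using all charts.* Apply Step 1 for $i=1,\dots,\ell$, with $X'=X\times V_1\times\dots\times V_{i-1}$, and compose the multisections. The result is a multisection of $(X\times Z)/G\to X/G$, where
$$Z=\Big\{(t_1g_1v_1,\dots,t_\ell g_\ell v_\ell):\ t_i\ge0,\ \sum_it_i=1,\ g_i\in G\Big\}.$$
The set $Z$ is compact and invariant. At each of its points some $t_i$ is positive, so the stabilizer lies in a conjugate of $T_i$.

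*Step 3: choosing tori.* By (F2), the points of $\bigoplus_iV_i$ whose stabilizers lie in a torus form an invariant open set. By (F1), $Z$ lies in a finite $G$-subcomplex of that set. Let $N$ be the normalizer of $T$. Lemma 5 gives a $G$-map $\beta:Z\to(G/N)^{(k')}$.

Replace each member $[x,z]$ of the multisection by the $k'$ points $[x,b]$, with $b$ running through $\beta(z)$. This gives a multisection of
$$X/N\cong(X\times G/N)/G\to X/G.$$
Finally, $X/T\to X/N$ is a quotient by the finite group $N/T$. The composite multisection has degree $k_1\cdots k_\ell\,k'\,|N/T|$, which is independent of $X$. ∎

**Proof of Theorem 4, (b) ⇒ (a).** Suppose $H$ contains no maximal torus. Then a maximal torus $T$ acts on $G/H$ with finitely many stabilizers, all proper in $T$. For all large primes $p$, the group $A=\{t\in T:t^p=1\}$ lies in none of them. Every $A$-orbit in $G/H$ then has size divisible by $p$.

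Let $C$ be the cone over $T$, with $A$ acting by translation, and put $X=G\times_AC$. Then $X/G=C/A$ and $X/H\cong(C\times G/H)/A$. The action of $A$ is free away from the apex, so a multisection of degree $k$ lifts to an $A$-map
$$\alpha:T\times(0,1]\to(G/H)^{(k)}.$$
By continuity at the apex, the sets $\alpha(T\times\{t\})$ approach a finite $A$-invariant set as $t\to0$. Each of them is connected and $A$-invariant. For small $t$ it therefore lies near a single element of the finite set, and that element is fixed by $A$. Hence $p$ divides $k$. This cannot hold for all large primes. ∎

### A.4 Stable Rules and Their Estimation

Let $T\subset O(d)$ be the maximal torus of rotations in the coordinate planes $(1,2),(3,4),\dots$. Theorem 4, applied to $\mathcal X$, gives a continuous invariant map
$$\mu\mapsto\sum_{j=1}^{k_0}[Tg_j\mu]\in(\mathcal X/T)^{(k_0)},\tag{5}$$
where $k_0$ depends only on $d$. For each $\mu$, fix any representatives $g_j=g_j(\mu)$.

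**Proof of sufficiency in Theorem 1.** If $m$ is even, let $E$ be spanned by $e_1,\dots,e_m$. If $m$ and $d$ are odd, let $E$ be spanned by $e_1,\dots,e_{m-1},e_d$. In both cases $T$ preserves $E$, so $\mu\mapsto\mu_E$ is a continuous function on $\mathcal X/T$.

Set $\Theta(\mu)=\sum_j[g_j^{-1}E]$. Its profile is $\sum_j[(g_j\mu)_E]$, a continuous function of (5). Hence $\Theta$ is stable. ∎

**Proof of Theorem 2.** For odd $d$, the space $\mathbb P=\mathrm{Gr}(1,d)=\mathbb{RP}^{d-1}$ is rationally acyclic. By Lemma 4 and path-connectedness, there are a multiple $a$ of $d$ and a homotopy $h_t:\mathbb P\to\mathbb P^{(a)}$ with
$$h_0(E)=a[E],\qquad h_1(E)=\frac ad\sum_{l=1}^d[\mathbb Re_l].$$
Let $\rho(\mu)\in[0,1]$ be a continuous function of the smallest eigengap of the covariance. Take it equal to $0$ when the gap is at most $\gamma/2$, and to $1$ when the gap is at least $\gamma$.

When the spectrum is simple, define
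$$\kappa(\mu,E)=\sum_U U\,h_{\rho(\mu)}(U^{-1}E),$$
where $U$ runs over the $2^d$ orthogonal matrices of ordered eigenvectors. Where $\rho=0$ this equals $2^da[E]$, and we use that formula for repeated spectra as well. Then $\kappa:\mathcal X\times\mathbb P\to\mathbb P^{(2^da)}$ is continuous and $O(d)$-equivariant.

Since $T$ fixes $\mathbb Re_d$, the marginals of $\mu$ along $\kappa(\mu,\mathbb Re_d)$ form a continuous function on $\mathcal X/T$. Composing this function with (5) gives the profile of
$$\Theta(\mu)=\sum_{j=1}^{k_0}\kappa\big(\mu,\mathbb Rg_j^{-1}e_d\big).$$
So $\Theta$ is stable, and it has $k(d)=2^dak_0$ axes. When $\rho(\mu)=1$, it lists each principal axis $k(d)/d$ times. ∎

**Proof of Theorem 5.** (i) The error is at most $D_\Theta(\hat\mu_n,\mu)+D_\Theta(\hat\nu_n,\nu)$. Centering does not increase the $W_2$-distance to a centered measure, so $W_2(\hat\mu_n,\mu)\to0$ almost surely. Stability gives almost sure convergence.

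We also have $\sup_{\mu\in\mathcal C}\mathbb E\,W_2(\hat\mu_n,\mu)\to0$ (Fournier and Guillin, 2015). The class $\mathcal C$ is $W_2$-compact. Hence for every $\eta>0$ there is $\delta>0$ such that $D_\Theta(\mu',\mu)<\eta$ whenever $\mu\in\mathcal C$, $\mu'\in\mathcal X$ and $W_2(\mu',\mu)<\delta$. It follows that $D_\Theta(\hat\mu_n,\mu)\to0$ in probability, uniformly over $\mathcal C$. Finally,
$$D_\Theta(\hat\mu_n,\mu)\le1+\Big(\int\|x\|^2\,d\hat\mu_n\Big)^{1/2}$$
is uniformly bounded in $L^2$, so the convergence also holds in mean.

(ii) After rescaling the measures $z_q$ and the parameter $s$, every test family lies in $\mathcal C$. The proofs of necessity in Theorem 1 and of Theorem 3(i) and (ii) are unaffected by this rescaling. They use stability only through the hypothesis of Lemma 1. Since test families are continuous in total variation, the profile of $\Theta$ cannot be continuous in total variation on $\mathcal C$.

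So there are $\delta>0$ and $\mu_i,\mu\in\mathcal C$ with $\mathrm{TV}(\mu_i,\mu)\to0$ and $D_\Theta(\mu_i,\mu)\ge\delta$. For any estimator, comparing the laws of the data under the pairs $(\mu_i,\mu)$ and $(\mu,\mu)$ gives
$$\mathbb E_{\mu_i,\mu}\big|\hat D-D_\Theta(\mu_i,\mu)\big|+\mathbb E_{\mu,\mu}\big|\hat D\big|\ \ge\ \delta\big(1-n\,\mathrm{TV}(\mu_i,\mu)\big).$$
Letting $i\to\infty$ proves the claim with $c_\Theta=\delta/2$. ∎
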